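# Sharp Rates for Dual Learning by Homotopic Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate descent slows down in proportion to $1/\mu$ as the regularizer $\mu$ shrinks. Daneshmand, Hassani and Hofmann proposed to start it from the solution of a more strongly regularized problem. They analyzed ridge regression and conjectured a similar gain for generalized linear models. We prove the conjecture, with the cost of initialization included, and determine how large the gain can be. On any fixed data set and at any fixed accuracy, one warm start reduces the dependence on $\mu$ to $\log(1/\mu)$, for every nonnegative convex loss. Uniformly over data sets with a bounded solution, we give matching upper and lower bounds for the best regularization schedule, loss by loss. The exponent of $1/\mu$ is $1/2$ for ridge and logistic regression, and $3/4$ for support vector machines with bounded margin density. Without a margin assumption, a uniform gain is possible exactly when the loss is differentiable. Momentum halves these exponents.

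## 1 Introduction

Linear classifiers and kernel machines are often trained by coordinate descent on the dual objective [2, 3]. The method needs no step size, and its iterates certify the quality of a model. Its weakness is a small regularizer $\mu$. The standard bounds grow like $\mu^{-1}$, or like $\mu^{-1/2}$ with momentum [4, 5], even when the solution has small norm and the primal problem is easy.

Daneshmand, Hassani and Hofmann [1] traced this slowdown to the starting point and suggested pre-training with a larger regularizer $\nu$. They bounded the progress made from the exact solution for $\nu$ in ridge regression. They also found that $\nu\propto\sqrt\mu$ works well, observed gains for support vector machines (SVMs), and conjectured an extension to generalized linear models. It remained open whether the gain survives once pre-training is paid for, which losses enjoy it, and whether a better sequence of regularizers could gain more.

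We answer these questions. For fixed data, the gain is exponential (Theorem 2). In the worst case over data whose solution has norm at most $B$, the best schedule reaches dual accuracy $\epsilon\ge\mu B^2$ in

$$\Theta\Big(L_\phi\big(B\sqrt{\mu\epsilon}\big)\,\frac{B}{\sqrt{\mu\epsilon}}\Big)$$

steps, up to an additive term nearly linear in the sample size (Theorems 4 and 6). Here $L_\phi(\eta)$ is the smoothness constant of the loss $\phi$ when an additive error $\eta$ is tolerated. The lower bound allows schedules that are tuned to the data and are not monotone. For SVMs we refine the result in terms of the margins (Theorem 8).

| Loss | Best schedule (tight) | Dependence on $\mu$ with momentum (upper bound) |
|---|---|---|
| ridge, logistic, squared hinge | $B(\mu\epsilon)^{-1/2}$ | $\mu^{-1/4}$ |
| $(1-u)_+^p$, $1<p<2$ | $B^{2-2/p}(\mu\epsilon)^{-1/p}$ | $\mu^{-1/(2p)}$ |
| hinge, margin density $\rho$ | $\sqrt{\rho B}\,(\mu\epsilon)^{-3/4}$ | $\mu^{-3/8}$ |
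| hinge, arbitrary margins | $(\mu\epsilon)^{-1}$ | $\mu^{-1/2}$ |

Dual warm starts for SVMs are known as alpha seeding [6, 8]. Kao et al. [7] explained both their success and the slowness of cold starts through the structure of the SVM solution at weak regularization. Theorem 2 and Corollary 9 develop that picture into complexity bounds. Work on solution paths [9, 10] concerns the cost of covering a range of regularizers. Decreasing a regularization or smoothing parameter is also a standard way to design algorithms [11, 12, 13, 14], and our potential function is a smoothed gap in the sense of [13].

For smooth losses, the upper exponents $1/2$ and $1/4$ can be extracted, up to logarithms, from Nesterov's regularization technique for making gradients small [15]. To our knowledge, the other rates that improve on [3, 4, 5], and the lower bounds over schedules, are new. The lower bounds use the principle that a stable algorithm cannot converge quickly [16], together with an $\ell_1$ contraction of the kind studied in [17].

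## 2 Dual Coordinate Descent

### 2.1 Primal and Dual Formulation

We are given inputs $x_1,\dots,x_n\in\mathbb R^d$ with $0<\|x_i\|\le1$ and convex losses $\phi_i:\mathbb R\to[0,\infty)$ with $\frac1n\sum_i\phi_i(0)\le1$. The primal and dual objectives are

$$P_\nu(\beta)=\frac1n\sum_i\phi_i(x_i^\top\beta)+\frac\nu2\|\beta\|^2,\qquad Q_\nu(\alpha)=h(\alpha)+\frac1{2\nu}\|A\alpha\|^2,$$

where $A\alpha=\frac1n\sum_i\alpha_ix_i$, $h(\alpha)=\frac1n\sum_ih_i(\alpha_i)$ and $h_i(a)=\phi_i^*(-a)$. Note that $h\ge-1$ and $h(0)\le0$. By Fenchel duality, $Q_\nu^*:=\min Q_\nu=-\min P_\nu\in[-1,0]$. We write $\|\alpha\|_n^2=\frac1n\sum_i\alpha_i^2$.

Throughout, $\mu,\epsilon,\delta\in(0,1]$. An *$\epsilon$-solution* is a point with $Q_\mu(\alpha)-Q^*_\mu\le\epsilon$. Let $\beta^*$ minimize $P_\mu$, let $u_i=x_i^\top\beta^*$, and let $B\ge\max\{1,\|\beta^*\|\}$. For ridge regression, the $\tau$-boundedness assumption of [1] implies $\|\beta^*\|^2\le\tau d$.

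Define $H(\alpha)=\frac1n\sum_iH_i(\alpha_i)$, where

$$H_i(a)=\phi_i(u_i)+h_i(a)+au_i=\sup_v\,\big[\phi_i(u_i)-\phi_i(u_i+v)-av\big]\ge0. \tag{1}$$

For $\nu=\mu+\lambda$, our potential is

$$V_\lambda(\alpha):=\nu\big(P_\nu(\beta^*)+Q_\nu(\alpha)\big)=\tfrac12\|A\alpha-\nu\beta^*\|^2+\nu H(\alpha). \tag{2}$$

In particular $V_0=\mu(Q_\mu-Q_\mu^*)$. Hence $\alpha^*$ minimizes $Q_\mu$ if and only if $H(\alpha^*)=0$ and $A\alpha^*=\mu\beta^*$.

### 2.2 Analysis of RCDM

A step of the random coordinate descent method (RCDM) picks a coordinate and minimizes $Q_\nu$ exactly along it. Coordinates are independent and uniform unless stated otherwise. A *schedule* is a sequence $\nu_1,\dots,\nu_T>0$. Running it means starting from $\alpha=0$ and taking step $t$ on $Q_{\nu_t}$.

The next lemma is standard [18, 19]. We include the proof because we need an arbitrary comparison point.

**Lemma 1.** *Let $F=\nu Q_\nu$, let $x_{\min}=\min_i\|x_i\|$, and let $\alpha^m$ be obtained by $m$ steps on $Q_\nu$ from $\alpha^0\in\operatorname{dom}h$. For every $\bar\alpha\in\operatorname{dom}h$,*

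$$\mathbb E F(\alpha^m)-F(\bar\alpha)\le\frac{n\big(F(\alpha^0)-F(\bar\alpha)\big)+\frac12\|\alpha^0-\bar\alpha\|_n^2}{n+m}. \tag{3}$$

*Moreover, for every order of the coordinates,*

$$\|\alpha^m-\alpha^0\|_1\le\frac n{x_{\min}}\sqrt{2m\big(F(\alpha^0)-F(\alpha^m)\big)}. \tag{4}$$

*Proof.* Along coordinate $i$, $F$ is strongly convex with modulus $c_i=\|x_i\|^2/n^2$. A step from $\alpha$ to $\alpha^+$ thus lowers $F$ by at least $\frac{c_i}2(\alpha_i^+-\alpha_i)^2$, and Cauchy–Schwarz gives (4).

Let $R(\alpha)=\frac12\sum_ic_i(\alpha_i-\bar\alpha_i)^2\le\frac1{2n}\|\alpha-\bar\alpha\|_n^2$. Comparing the minimizer $\alpha_i^+$ with $\bar\alpha_i$ gives

$$(F+R)(\alpha^+)\le(F+R)(\alpha)+\tfrac1n\big[(\bar\alpha_i-\alpha_i)x_i^\top A\alpha+\nu h_i(\bar\alpha_i)-\nu h_i(\alpha_i)\big].$$

By convexity, the last term has mean at most $(F(\bar\alpha)-F(\alpha))/n$. Sum over the steps and use that $F$ never increases. ∎

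### 2.3 Analysis of Initialization

We first fix the data and let $\mu$ tend to zero. Let $\Gamma=\inf P_0-\frac1n\sum_i\inf\phi_i$, which is positive unless the data can be fitted arbitrarily well.

**Theorem 2.** *Fix the inputs and the losses.*

*(a) If $\Gamma>0$, there is $c>0$ such that, for every $\mu$ and every order of the coordinates, the first $c/\mu$ iterates on $Q_\mu$ from zero have suboptimality at least $\Gamma/2$.*

*(b) There is $m$, depending only on the inputs, with the following property. For all $\epsilon,\delta$ there are $\nu$ and $T_0$ such that, for every $\mu\le\nu$, taking $T_0$ steps on $Q_\nu$ and then $m\lceil\log_2\frac6{\mu\epsilon\delta}\rceil$ steps on $Q_\mu$ yields an $\epsilon$-solution with probability at least $1-\delta$.*

*Proof of (a).* By (4), $\|\alpha^T\|_1\le n\sqrt{2\mu T}/x_{\min}$. Also $Q_\mu(\alpha)-Q_\mu^*\ge h(\alpha)-h(0)+\Gamma$, and $h$ is lower semicontinuous at $0$. ∎

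Part (b) concerns the two-stage method of [1] and is proved in the appendix. Its constants can be arbitrarily large for ill-conditioned data. We therefore turn to bounds that hold uniformly.

## 3 Generalized Linear Model

### 3.1 Accelerated RCDM by Repeated Initialization

We pass through the regularizers $\mu+\lambda_j$, where

$$\lambda_j=2^{-j},\qquad j=0,\dots,J,\qquad J=\Big\lceil\log_2\frac{3B}{\sqrt{\mu\epsilon}}\Big\rceil.$$

The intermediate problems need not be solved accurately. It suffices to keep $V_\lambda$ of order $\lambda^2B^2$.

**Lemma 3.** *Suppose that, for each $j$, every $\alpha$ with $V_{\lambda_j}(\alpha)\le13\lambda_j^2B^2$ satisfies $\|\alpha-\alpha^*\|_n^2\le R_j\lambda_j^2B^2$ for some minimizer $\alpha^*$ of $Q_\mu$. Let stage $j$ consist of at least $k_jm_j$ steps, where*

$$m_j=\lceil26n+R_j\rceil,\qquad k_j=\big\lceil\log_2\big((J-j+2)^2/\delta\big)\big\rceil.$$

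*Then the last iterate is an $\epsilon$-solution with probability at least $1-\delta$.*

*Proof.* For $0\le\lambda'\le\lambda$, identity (2) and the triangle inequality give

$$\sqrt{2V_{\lambda'}}\le\sqrt{2V_\lambda}+(\lambda-\lambda')B. \tag{5}$$

Call stage $j$ successful if it ends with $V_{\lambda_j}\le2\lambda_j^2B^2$. By (5), the next stage then starts with $V_{\lambda_{j+1}}\le\frac{25}2\lambda_{j+1}^2B^2$. Stage $0$ starts with $V_1(0)\le2B^2+2H(0)\le4B^2$, since $H(0)\le P_\mu(\beta^*)\le1$.

Consider a stage that starts with $V_\lambda\le13\lambda^2B^2$, where $\lambda=\lambda_j$. Its steps never increase $V_\lambda$. Split it into blocks of $m_j$ steps. Every minimizer of $Q_\mu$ has $V_\lambda(\alpha^*)\le\lambda^2B^2/2$. By (3), the conditional mean of $V_\lambda$ at the end of a block is at most

$$\lambda^2B^2\Big(\frac12+\frac{13n+R_j/2}{m_j}\Big)\le\lambda^2B^2.$$

Since $V_\lambda\ge0$, each block reaches $V_\lambda\le2\lambda^2B^2$ with conditional probability at least $1/2$. Thus all stages succeed except with probability $\sum_j2^{-k_j}\le\delta$. In that case (5) gives $V_0\le\frac92\lambda_J^2B^2\le\mu\epsilon$. ∎

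To bound $R_j$ we use smoothness with an additive error, a notion from [20]. The problem is *$(L,\eta)$-smooth at its solution* if some minimizer $\alpha^*$ of $Q_\mu$ satisfies

$$\frac1n\sum_i\big[\phi_i(u_i+v_i)-\phi_i(u_i)+\alpha_i^*v_i\big]\le\frac L2\|v\|_n^2+\eta\qquad\text{for all }v\in\mathbb R^n. \tag{6}$$

From now on, $\eta:=B\sqrt{\mu\epsilon}$.

**Theorem 4.** *Under (6), a schedule depending only on $n,L,B,\mu,\epsilon,\delta$ yields an $\epsilon$-solution with probability at least $1-\delta$, and has length*

$$O\Big(nJ\log\frac J\delta+\frac{LB}{\sqrt{\mu\epsilon}}\log\frac2\delta\Big).$$

*Proof.* Taking $v=(\alpha^*-\alpha)/L$ in (1) and (6) gives $\|\alpha-\alpha^*\|_n^2\le2L(H(\alpha)+\eta)$. On the level set of Lemma 3 we have $H\le13\lambda_jB^2$. The choice of $J$ gives $\eta\le6\lambda_jB^2$. So we may take $R_j=38L\,2^j$. Finally, $\sum_jk_j2^j=O(2^J\log(2/\delta))$ and $2^J\le6B/\sqrt{\mu\epsilon}$. ∎

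When $\epsilon\ge\mu B^2$, the last regularizer is of order $\sqrt{\mu\epsilon}/B$. This agrees with the empirical rule $\nu\propto\sqrt\mu$ of [1]. Longer stages do no harm, so if $L$ is unknown one can divide the budget equally among the stages, at a logarithmic cost.

**Corollary 5.** *Under (6), accelerated coordinate steps yield an $\epsilon$-solution with probability at least $3/4$ within $O\big(nJ\log J+\sqrt{nLB}\,(\mu\epsilon)^{-1/4}\big)$ steps.*

*Proof.* Let $F$ be $\frac12\|A\alpha\|^2$ plus a separable closed convex function, with minimizer $\hat\alpha$. By [5, Theorem 3], $m$ accelerated steps give

$$\mathbb EF(\alpha^m)-F(\hat\alpha)\le\frac{4n^2}{m^2}\Big(F(\alpha^0)-F(\hat\alpha)+\frac1{2n}\|\alpha^0-\hat\alpha\|_n^2\Big).$$

In each block of Lemma 3, apply this to $F=V_\lambda+\|\alpha-\alpha^0\|_n^2/(4R_j)$, which is known up to an additive constant. Comparison with $\alpha^*$ gives $F(\hat\alpha)\le\frac34\lambda^2B^2$, and hence $\|\hat\alpha-\alpha^0\|_n^2\le3R_j\lambda^2B^2$. So $m\ge15n+5\sqrt{nR_j}$ ensures $\mathbb EV_\lambda\le\lambda^2B^2$. Keep the result of a block only if it lowers $Q_{\mu+\lambda}$. The rest of the argument is unchanged. ∎

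### 3.2 Optimality over Schedules

For binary labels, we absorb each label into its input, so that all examples share one loss $\phi$. Call a convex $\phi\ge0$ *admissible* if $\phi(0)\le1$, its right derivative at $0$ is negative, and its derivative is Lipschitz outside a bounded interval. All losses in the table are admissible. Let $L_\phi(\eta)$ be the smallest $L$ such that

$$\phi(u+v)\le\phi(u)+gv+\tfrac L2v^2+\eta\qquad\text{for all }u,v\text{ and }g\in\partial\phi(u).$$

Then (6) holds with $L=L_\phi(\eta)$ on every data set.

A random coordinate sequence is *symmetric* if its law is invariant under relabeling the examples. This includes independent uniform sampling and the random permutations used in [1].

**Theorem 6.** *For every admissible $\phi$ there are $c,C>0$ such that the following holds. Let $N\ge1$ and $q=\lceil6\ln 2N\rceil$. Suppose that $B^2\ge Cq$, that $n\ge Cq$ is a multiple of $2q$, and that $\mu B^2\le\epsilon\le c$. Then there is a data set of $n$ points in $\mathbb R^{2q}$, with $\|\beta^*\|\le B$, that has this property. If any $N$ schedules of length at most*

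$$T=c\,L_\phi(\eta)\frac B{\sqrt{\mu\epsilon}}$$

*are run on a common symmetric coordinate sequence, then with probability at least $1/3$ none of them ends at an $\epsilon$-solution.*

The case $N=1$ covers every schedule chosen with full knowledge of the data. Larger $N$ covers adaptive rules. For example, any rule for advancing along a fixed grid of $g$ regularizers selects among at most $(T+1)^g$ schedules, even if it can see the future.

The proof is in the appendix. It places two groups of examples where the loss bends most. The groups differ only in one weak feature, yet their optimal dual values differ. Whatever the schedule, RCDM treats them almost alike for a long time.

**Corollary 7.** *Under the hypotheses of Theorem 6 with $N=1$, let $T^\star$ be the least length of a schedule that succeeds with probability at least $3/4$ on all data sets of size $n$ with $\|\beta^*\|\le B$. Then*

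$$c\,\frac{\eta L_\phi(\eta)}{\mu\epsilon}\le T^\star\le C\Big(\frac{\eta L_\phi(\eta)}{\mu\epsilon}+nJ\log J\Big).$$

*As $\mu\to0$ with $n,B,\epsilon$ fixed, $T^\star=o(1/\mu)$ if and only if $\phi$ is differentiable.*

*Proof.* The bounds restate Theorems 4 and 6. If $\phi'$ jumps by $\Delta$, then $L_\phi(\eta)\ge\Delta^2/(2\eta)$. Otherwise $\phi'$ is uniformly continuous. For each $\gamma>0$, the linearization error is then at most $\gamma|v|+K_\gamma v^2$, so $\eta L_\phi(\eta)\le\gamma^2/2+2K_\gamma\eta$. ∎

Smooth admissible losses have $L_\phi(\eta)\asymp1$. For $(1-u)_+^p$ with $1\le p\le2$, the largest linearization error is of order $|v|^p$, so $L_\phi(\eta)\asymp\eta^{1-2/p}$. This gives three rows of the table.

These results have two limits. Theorem 6 concerns RCDM and does not show that Corollary 5 is optimal. Also, the gain concerns the dual objective, and hence the cost of a duality-gap certificate. For $\epsilon\ge\mu B^2$, a good primal model without a certificate can already be obtained from a regularizer of order $\epsilon/B^2$.

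## 4 Support Vector Machines

For the hinge loss, Corollary 7 says that no schedule improves the worst-case rate $1/(\mu\epsilon)$. A uniform explanation of the gains observed in [1] must therefore use some property of the data. As in the refined analysis of [3], we count examples near the margin. We say that the data have *margin density $\rho$ at scale $t$* if at most a fraction $\rho t$ of the examples satisfy $|u_i-1|\le t$.

**Theorem 8.** *Let $\phi(u)=(1-u)_+$ and $\rho\ge2$.*

*(a) If the data have margin density $\rho$ at scale $\sqrt{\eta/\rho}$, a schedule of length $O\big(nJ\log J+\sqrt{\rho B}\,(\mu\epsilon)^{-3/4}\big)$ yields an $\epsilon$-solution with probability at least $3/4$.*

*(b) If additionally $\rho\eta\le c$ and $n\ge q/\sqrt{\rho\eta}$ in Theorem 6, its conclusion holds with $T=c\sqrt{\rho B}\,(\mu\epsilon)^{-3/4}$, for a data set with margin density $\rho$ at every scale.*

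*Proof of (a).* Put $t=\sqrt{\eta/\rho}$ and $L=1/(2t)$. The $i$th bracket in (6) is at most

$$(|v_i|-|u_i-1|)_+\le\tfrac L2v_i^2+(t-|u_i-1|)_+.$$

The last term has average at most $\rho t^2=\eta$. Apply Theorem 4. ∎

With momentum, Corollary 5 gives the leading term $\sqrt n\,(\rho B)^{1/4}(\mu\epsilon)^{-3/8}$. For a fixed data set, the dependence on both $\mu$ and $\epsilon$ becomes nearly logarithmic.

**Corollary 9.** *Fix the inputs and losses, and suppose each loss is piecewise linear with finitely many pieces. There is $K$ such that, for all sufficiently small $\mu$ and all $\epsilon$, a schedule of length at most $KJ\log J$ yields an $\epsilon$-solution with probability at least $3/4$.*

*Proof.* For all sufficiently small $\mu$, $\beta^*$ is the minimum-norm minimizer of $P_0$ [21]. So $H$ is a fixed polyhedral function, and we fix $B=\max\{1,\|\beta^*\|\}$.

Hoffman's theorem [22] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. The constant does not depend on the right-hand sides. Thus the distance from $\alpha$ to the dual minimizers is at most $\kappa(H(\alpha)+\|A\alpha-\mu\beta^*\|)$, with $\kappa$ independent of $\mu$. On the level set of Lemma 3, this is at most $20\kappa\lambda_jB^2$. Take $R_j=400\kappa^2B^2$. ∎

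## 5 Appendix

### 5.1 Analysis of a Single Warm Start

*Proof of Theorem 2(b).* Distances in this proof are in the maximum norm, which dominates $\|\cdot\|_n$.

**The limiting problem.** The closed function $h$ has compact level sets, because $h_i(a)\ge|a|-\max\{\phi_i(1),\phi_i(-1)\}$. Let $h^\circ$ be its minimum over $\ker A$, and let $Z$ be the compact convex set of minimizers. Clearly $Q^*_\nu\le h^\circ$.

If $\nu_k\to0$ and $Q_{\nu_k}(\alpha^k)\le h^\circ+\nu_k$, then $(\alpha^k)$ is bounded and $A\alpha^k\to0$. By lower semicontinuity, all its limit points lie in $Z$. It follows also that $Q_\nu^*\uparrow h^\circ$ as $\nu\downarrow0$.

Each $\operatorname{dom}h_i$ is an interval, and $h_i$ is continuous on its compact subintervals. So there are $r>0$ and a compact box $\mathcal B\subset\operatorname{dom}h$ such that every point of $\operatorname{dom}h$ within $2r$ of $Z$ lies in $\mathcal B$ and satisfies $|h-h^\circ|\le\epsilon/8$. By Hoffman's theorem, every $\alpha\in\mathcal B$ is within $\kappa\|A\alpha\|$ of some $\bar\alpha\in\mathcal B\cap\ker A$, where $\kappa$ depends only on $A$. Set $m=\lceil4n+6\kappa^2\rceil$.

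**The first stage.** Choose $\nu\le1$ so small that all points with $Q_\nu\le Q^*_\nu+\nu$ are within $r/2$ of $Z$, and

$$Q^*_\nu\ge h^\circ-\frac\epsilon8,\qquad\kappa\sqrt{6\nu}\le r,\qquad\frac{7n\sqrt{m\nu}}{x_{\min}}\le\frac{r\delta}6.$$

By (3) and Markov's inequality, some $T_0$ reaches such a point with probability at least $1-\delta/3$. Condition on this event.

Let $\mu\le\nu$ and $\Phi=\mu(Q_\mu-Q_\mu^*)$. The first stage ends with $Q_\nu\le Q_\nu(0)\le0$, so $\frac12\|A\alpha\|^2\le\nu$ and $h\le0$. Hence $\Phi\le2\nu$ throughout the second stage. At points of $\operatorname{dom}h$ within $2r$ of $Z$, we also have

$$-\mu\epsilon/8\le\Phi(\alpha)-\tfrac12\|A\alpha\|^2\le\mu\epsilon/4.$$

**The second stage.** Split it into blocks of $m$ steps, numbered from $0$. Call a block *active* if all earlier blocks are active and it starts at a point $\alpha$ within $r$ of $Z$ with $\Phi(\alpha)>\mu\epsilon$.

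For such a point, $\|A\alpha\|^2\le3\Phi(\alpha)\le6\nu$. The associated $\bar\alpha$ is therefore within $2r$ of $Z$, and $\Phi(\bar\alpha)\le\Phi(\alpha)/4$. By (3), an active block at least halves $\Phi$ in expectation.

Let $Y_\ell$ be the initial value of $\Phi$ in block $\ell$ if that block is active, and $0$ otherwise. Then $\mathbb EY_\ell\le2^{1-\ell}\nu$. By (4), the displacements of the active blocks have expected sum at most $7n\sqrt{m\nu}/x_{\min}$. Their sum thus exceeds $r/2$ with probability at most $\delta/3$. Moreover, block $\ell=\lceil\log_2\frac6{\mu\epsilon\delta}\rceil$ is active with probability at most $\mathbb EY_\ell/(\mu\epsilon)\le\delta/3$.

Outside these events, the first inactive block has index at most $\ell$ and starts within $r$ of $Z$. It must therefore start with $\Phi\le\mu\epsilon$, and later steps do not increase $\Phi$. ∎

### 5.2 Stability under Arbitrary Schedules

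With a single feature, an exact coordinate step is nonexpansive in a weighted $\ell_1$ norm, for every loss and every regularizer. The next lemma measures the effect of a second feature.

Consider two planar data sets, $(s_i,w_i)$ and $(s_i,\tilde w_i)$, with $s_i\ne0$ and a common loss $\phi$. Fix $a_0\in-\partial\phi(0)$ and define

$$\Psi(v)=\sum_j|s_jv_j|+|s^\top v|,\qquad\Psi_0(\alpha)=\sum_j|s_j(\alpha_j-a_0)|+|s^\top\alpha|.$$

**Lemma 10.** *Let steps with the same coordinate $i$ and the same regularizer take $\alpha$ to $\alpha^+$ on the first data set, and $\tilde\alpha$ to $\tilde\alpha^+$ on the second. Then*

$$\Psi(\alpha^+-\tilde\alpha^+)\le\Psi(\alpha-\tilde\alpha)+\frac2{|s_i|}\big|w_i\,w^\top\alpha^+-\tilde w_i\,\tilde w^\top\tilde\alpha^+\big|, \tag{7}$$

$$\Psi_0(\tilde\alpha^+)\le\Psi_0(\tilde\alpha)+\frac2{|s_i|}\big|\tilde w_i\,\tilde w^\top\tilde\alpha^+\big|. \tag{8}$$

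*Proof.* If real numbers satisfy $p(p+b+e)\le0$, then $|p|+|p+b+e|=|b+e|$. Hence, for every $p'$,

$$|p|+|p+b|\le|b|+2|e|\le|p'|+|p'+b|+2|e|. \tag{9}$$

The optimality condition of a step is

$$-s_i\,s^\top\alpha^+-w_i\,w^\top\alpha^+\in\nu n\,\partial h_i(\alpha_i^+).$$

Monotonicity of $\partial h_i$, applied to the two steps, gives $p(p+b+e)\le0$ for

$$p=s_i(\alpha_i^+-\tilde\alpha_i^+),\qquad b=\sum_{j\ne i}s_j(\alpha_j-\tilde\alpha_j),\qquad e=\frac{w_i\,w^\top\alpha^+-\tilde w_i\,\tilde w^\top\tilde\alpha^+}{s_i}.$$

Now (7) follows from (9) with $p'=s_i(\alpha_i-\tilde\alpha_i)$.

For (8), compare the second step with $0\in\partial h_i(a_0)$. Use $p=s_i(\tilde\alpha_i^+-a_0)$, $p'=s_i(\tilde\alpha_i-a_0)$, $b=s_ia_0+\sum_{j\ne i}s_j\tilde\alpha_j$ and $e=\tilde w_i\,\tilde w^\top\tilde\alpha^+/s_i$. ∎

### 5.3 A Hard Data Set in the Plane

**Constants.** Fix an admissible $\phi$. Below, $c$ and $C$ denote positive constants that depend only on $\phi$ and may change from line to line.

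Choose $U\ge2$ so that $\phi$ is not affine on $[-U,U]$ and $\phi'$ is Lipschitz on the half-lines $|u|\ge U-1$. Let $G$ bound the absolute values of the subgradients on $[-U-1,U+1]$. Choose $r\in(0,\frac14]$ and $a>0$ with $-\partial\phi(u)\subset[a,G]$ for $|u|\le2r$. Set

$$s_0=\frac{ar}{8U},\qquad\theta_0=\min\Big\{\frac14,\frac{s_0}{6G}\Big\},\qquad C_0=\frac{12G}a,\qquad\epsilon_0=\frac{a^2r}{4G}.$$

**Parameters.** Take $|u_0|\le U$, $0<z\le1$ and $a_\pm\in-\partial\phi(u_0\pm z)$. Put $\Delta=a_--a_+$. Let $n$ be even and let $\theta=k/n\le\theta_0$ for an integer $k\ge1$. Assume that

$$B\ge4U,\qquad\mu B^2\le\epsilon\le\epsilon_0,\qquad\theta z\Delta\ge C_0B\sqrt{\mu\epsilon}, \tag{10}$$

and that either $\phi$ is Lipschitz or $\theta\ge\theta_0/2$.

**Construction.** We prescribe $\beta^*=(2u_0,B/2)$, which has norm at most $B$. Let $\sigma=2z/B\le1/2$. Two groups $S_+$ and $S_-$, of $k$ examples each, have inputs $(\frac12,\pm\sigma)$. Their margins are $u_0\pm z$, and we assign them $\alpha_i^*=a_\pm$. Write $S=S_+\cup S_-$.

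For $A\alpha^*=\mu\beta^*$ to hold, the vectors $\alpha_i^*x_i$ with $i\notin S$ must have average $(\zeta,\xi)$, where

$$\zeta=\frac{2\mu u_0-\theta(a_++a_-)/2}{1-2\theta},\qquad\xi=\frac{\mu B/2+\theta\sigma\Delta}{1-2\theta}.$$

By (10), $\mu B\le\sqrt{\mu\epsilon}\le\theta\sigma\Delta/(2C_0)$. Together with $\Delta\le2G$, this gives

$$|\zeta|\le3G\theta\le s_0/2,\qquad2C_0\sqrt{\mu\epsilon}\le\xi\le6G\theta\sigma,\qquad\xi B/2\le s_0. \tag{11}$$

Assign $p_i=(\zeta+s_0,\xi)$ to half of the indices outside $S$, and $p_i=(\zeta-s_0,\xi)$ to the other half. Then $|p_i^\top\beta^*|\le4Us_0\le ar$.

The graph of $-\partial\phi$ over $[-r,r]$ is connected. The product of its two coordinates is at most $-ar$ at the left end and at least $ar$ at the right end. So there are $|u_i|\le r$ and $\alpha_i^*\in-\partial\phi(u_i)$ with $u_i\alpha_i^*=p_i^\top\beta^*$. Define $x_i=p_i/\alpha_i^*$.

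Now $\alpha_i^*\in-\partial\phi(x_i^\top\beta^*)$ for all $i$, and $A\alpha^*=\mu\beta^*$. Thus $\beta^*$ is indeed the primal solution. All inputs have norm at most one. Writing $x_i=(s_i,w_i)$, we have $|s_i|\ge c$ and $|w_i|\le C\sigma$ for all $i$, and $\xi/G\le w_i\le\xi/a$ for $i\notin S$.

The *symmetrized data* are $(s_i,\tilde w_i)$, where $\tilde w_i=w_i$ on $S$ and $\tilde w_i=0$ elsewhere. The *load* of a coordinate sequence $i_1,\dots,i_T$ is

$$\Lambda=\sum_{t\le T}\big(|w_{i_t}|+\theta\sigma\big).$$

**Lemma 11.** *There is $c_1>0$, depending only on $\phi$, with the following property. Run any schedule on both data sets, using a common coordinate sequence with $\sigma\Lambda\le c_1$. If the run on the original data ends at an $\epsilon$-solution, then the run on the symmetrized data ends with $\tilde w^\top\tilde\alpha^T<0$.*

*Proof.* We first show that every $\epsilon$-solution $\alpha$ distinguishes $S_+$ from $S_-$. By (2) and (11),

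$$H(\alpha)\le\epsilon,\qquad\tfrac1nw^\top\alpha\le\mu B+\sqrt{2\mu\epsilon}\le3\sqrt{\mu\epsilon}\le\frac{a\xi}{8G}.$$

For $i\notin S$, taking $v=r$ in (1) gives $\alpha_i\ge a-H_i(\alpha_i)/r$. At least half of the indices lie outside $S$, so

$$\frac1n\sum_{i\notin S}w_i\alpha_i\ge\frac{a\xi}{2G}-\frac{\xi\epsilon}{ar}\ge\frac{a\xi}{4G}.$$

Subtracting the two bounds yields

$$\tfrac1n\tilde w^\top\alpha\le-\frac{a\xi}{8G}. \tag{12}$$

Next we bound the symmetrized run. Let $M=\max_t\|\tilde\alpha^t\|_1$. Summing (8) gives $M\le Cn+C\sigma\Lambda M$, so $M\le Cn$ if $c_1$ is small. It follows that

$$|\tilde w^\top\tilde\alpha^t|\le C\sigma\theta n\qquad\text{for all }t.$$

Indeed, if $\theta\ge\theta_0/2$, this follows from the bound on $M$. If $\phi$ is Lipschitz, it holds because each dual coordinate is bounded by the Lipschitz constant.

Finally, let $D=\max_t\|\alpha^t-\tilde\alpha^t\|_1$. The expression inside the absolute value in (7) equals

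$$w_i\,w^\top(\alpha^+-\tilde\alpha^+)+w_i\,(w-\tilde w)^\top\tilde\alpha^++(w_i-\tilde w_i)\,\tilde w^\top\tilde\alpha^+.$$

Its magnitude is at most $C|w_i|\sigma D+C\xi n(|w_i|+\theta\sigma)$. Summing (7) gives $D\le C\sigma\Lambda D+C\xi n\Lambda$. For small enough $c_1$, we conclude that

$$\tfrac1n\big|\tilde w^\top(\alpha^T-\tilde\alpha^T)\big|\le\frac{\sigma D}n\le Cc_1\xi<\frac{a\xi}{8G}.$$

Together with (12), this proves the claim. ∎

### 5.4 Proof of the Lower Bounds

We take $q$ copies of the planar data set in mutually orthogonal planes. Each copy is built with $(n,B,\mu,\epsilon)$ replaced by

$$(n/q,\ B/\sqrt q,\ q\mu,\ 10\epsilon).$$

Under the hypotheses of Theorem 6, conditions (10) hold for each copy provided that

$$\theta z\Delta\ge4C_0\eta. \tag{13}$$

The primal and dual objectives of the union at regularizer $\nu$ are the averages of those of the copies at regularizer $q\nu$. Hence $\|\beta^*\|\le B$, and each step acts as a step on one copy.

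**Lemma 12.** *For this data set, the conclusion of Theorem 6 holds for schedules of length at most $T=cB^2/(\theta z^2)$.*

*Proof.* Each sampled coordinate is marginally uniform. By (11), the total load of all copies has mean at most $CT\theta\sigma$, where now $\sigma=2z\sqrt q/B$. With probability at least $5/6$, the total load is at most six times its mean. On this event, which does not depend on the schedule, at least nine tenths of the copies have load $\Lambda$ satisfying

$$\sigma\Lambda\le CT\theta\sigma^2/q=4CT\theta z^2/B^2\le c_1.$$

Fix one schedule. Let $Y_\ell$ be the final value of $\tilde w^\top\tilde\alpha$ in the symmetrized run on copy $\ell$. An $\epsilon$-solution of the union is a $10\epsilon$-solution on at least nine tenths of the copies. By Lemma 11, success on the load event therefore forces $Y_\ell<0$ for at least $0.8q$ copies.

Swapping $S_+$ with $S_-$ in one copy preserves the Gram matrix of the symmetrized data and the law of the coordinate sequence. It negates the corresponding $Y_\ell$ and leaves the others unchanged. Thus the law of $(Y_1,\dots,Y_q)$ is invariant under all sign changes. By Hoeffding's inequality, at least $0.8q$ entries are negative with probability at most $e^{-0.18q}\le1/(2N)$.

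A union bound over the $N$ schedules shows that some schedule succeeds with probability at most $\frac16+\frac12=\frac23$. ∎

*Proof of Theorem 6.* It remains to choose the parameters. Take $k=\lfloor\theta_0n/q\rfloor$ in each copy, so that $\theta_0/2\le\theta\le\theta_0$. In terms of the one-sided derivatives, let

$$\omega(z)=\sup_u\,\big[\phi'_+(u+z)-\phi'_-(u-z)\big].$$

For any $z>0$, the linearization error of $\phi$ over a displacement $v$ is at most $\omega(z)(|v|+v^2/z)$. Consequently

$$L_\phi(\eta)\le\frac{\omega(z)^2}{2\eta}+\frac{2\omega(z)}z. \tag{14}$$

Let $K$ be a large constant and set $z=(K+2)\sqrt{\eta/L_\phi(\eta)}$. Then $z\,\omega(z)>K\eta$, since otherwise (14) would give $(K+2)^2\le K^2/2+2K$. Because $\phi$ is not affine, $L_\phi(\eta)$ is bounded away from zero for small $\eta$. Since $\eta\le\epsilon$, we have $z\le1$ once $\epsilon$ is small enough.

Centers $|u|>U$ contribute at most $Cz$ to the supremum defining $\omega(z)$. On the other hand, covering $[-U,U]$ by $O(1/z)$ intervals shows that some center in $[-U,U]$ contributes at least $cz$. We can therefore choose $|u_0|\le U$ and subgradients with $\Delta\ge c\,\omega(z)$, where $c$ does not depend on $K$. For $K$ large enough, (13) holds. Lemma 12 now applies, and

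$$\frac{B^2}{\theta z^2}\ge\frac{B^2L_\phi(\eta)}{(K+2)^2\eta}=\frac{L_\phi(\eta)\,B}{(K+2)^2\sqrt{\mu\epsilon}}.$$

This proves the theorem. ∎

*Proof of Theorem 8(b).* The hinge loss is Lipschitz, so $\theta$ may be small. Take $u_0=1$, $a_-=1$ and $a_+=0$. Since $n/q\ge(\rho\eta)^{-1/2}$, we can choose $k$ with $\frac12\sqrt{\rho\eta}\le\theta\le\sqrt{\rho\eta}$. Set $z=4C_0\eta/\theta$. Then (13) holds, and $\rho\eta\le c$ ensures $\theta\le\theta_0$ and $z\le1$.

A fraction $2\theta\le\rho z$ of the margins lie at distance exactly $z$ from $1$. All others lie at distance at least $3/4$. As $\rho\ge2$, the data have margin density $\rho$ at every scale. Lemma 12 completes the proof, because

$$\frac{B^2}{\theta z^2}=\frac{B^2\theta}{16C_0^2\eta^2}\ge c\sqrt{\rho B}\,(\mu\epsilon)^{-3/4}.\qquad∎$$
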